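# The Limits of Stationary Policies for Imitation over Long Horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

Imitation learners are trained for a limited time and may then be deployed indefinitely. Stationary policies and experts that recover quickly have been proposed as a way to make this possible. We determine how far this idea goes for tasks with two actions, countably many states, and a deterministic expert that mixes in $k$ steps and belongs to a known class of finite VC dimension with at least three policies. After $n$ steps of interaction, the minimax $T$-step regret of a stationary policy is $\min\{T^2/n,\ Tn^{-1/(j+1)}\}$, up to logarithms and constants that depend on the class and $k$. Here $j=\min\{k,w\}$, and $w$ is a combinatorial *width* of the class. For intervals or halfplanes, long-run average regret $\rho$ thus requires about $\rho^{-(k+1)}$ steps, even though the expert labels every state visited. Under the same assumptions, one bit of memory reduces this to about $\rho^{-2}$. We also construct finite classes $\Pi$ on which a better rate takes $\Theta(\log|\Pi|)$ bits of memory.

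## 1 INTRODUCTION

Imitation learning is often applied to tasks with no natural end, such as driving or walking. A controller for such a task runs for much longer than it was trained. The usual guarantees say little about this situation, as they fix a horizon $T$ and let the amount of training grow with it.

Ross and Bagnell (2010) showed that a classifier with error $\epsilon$ on the expert's states can have regret $T^2\epsilon$. Their forward training algorithm reduces this to $O(T\epsilon)$ when the expert is stable, meaning that it soon returns to its usual states after a disturbance. Forward training needs one classifier per time step, so they introduced SMILe, whose output is stationary, as a route to infinite horizons. SMILe's sample bound still grows with $T$. We ask how well *any* learner can do with a stable expert and a stationary policy, when training lasts $n$ steps and deployment is arbitrarily long.

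Later work does not settle this. DAgger (Ross 2011) and its refinements (Rajaraman 2021, Li 2025) have regret linear in $T$ for a given number of rollouts, as does log-loss behavior cloning (Foster 2024). But a rollout takes order $T$ steps. In terms of $n$, these bounds are at best of order $T^2/n$, which is vacuous once $T\ge n$. The corresponding lower bounds (Rajaraman 2020, Foster 2024) use states that the expert never leaves, so they do not apply to stable experts.

Stability has been studied more closely in smooth continuous control (Tu 2022, Zhang 2025). The nearest result in spirit is that of Simchowitz (2025), where smooth deterministic imitators of a stable expert fail and randomness or memory can help. That lower bound concerns continuous actions and learners without interaction. Ours allow full interaction and need no smoothness restriction.

We find that the answer depends on the expert's mixing time $k$ and on a *width* $w$ of the policy class, which refines the star number (Hanneke 2015). For two actions and a deterministic expert in a class with finite VC dimension and $w\ge1$, the minimax long-run average regret is as follows.

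| Returned policy | Average regret |
|---|---|
| Stationary, trained on demonstrations only | $\Theta(1)$ |
| Stationary and deterministic | $\Theta(1)$ |
| Stationary | $\tilde\Theta(n^{-1/(1+\min\{k,w\})})$ |
| Non-stationary, without memory | $\tilde\Theta(n^{-1/2})$ |

The supervised rate $1/n$ is available to stationary policies only when $w=0$.

Intuitively, a long deployment will reach a trap that training never revealed. A stationary policy can leave it only by taking, several times in a row, actions that it believes to be wrong. Since it cannot recognize the trap, it must take such actions elsewhere too.

We first introduce notation and state the main theorem. We then construct the traps, and match the resulting lower bound with an algorithm that injects noise both in training and in deployment. Finally, we study how much memory is needed to do better.

## 2 PRELIMINARIES

The state space $S$ is countable and the actions are $\{0,1\}$. The learner knows a class $\Pi\subseteq\{0,1\}^S$ with $|\Pi|\ge3$ and VC dimension $d$. A *task* consists of an initial distribution, a transition kernel, a cost $C(s,a)\in[0,1]$ and an expert $\pi^*\in\Pi$, all unknown to the learner.

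We write $d^t_\pi$ for the state distribution of $\pi$ at time $t$, $J_T(\pi)$ for its expected $T$-step cost, and $R_T(\pi)=J_T(\pi)-J_T(\pi^*)$ for its regret. The *average regret* of a learned policy $\hat\pi$ is $\limsup_T \mathbb E R_T(\hat\pi)/T$. All our lower bounds use the imitation loss $C(s,a)=I(a\ne\pi^*(s))$. Under this loss the expert's cost-to-go is zero from every state, so the usual recoverability constant is 1.

A *stationary* policy maps each state $s$ to an action distribution $\pi_s$ and induces a transition kernel $P_\pi$. It need not be built from members of $\Pi$. A *non-stationary* policy may also depend on the time, but not on the history.

Let $\|\cdot\|$ denote total variation distance. For a kernel $K$, let $\tau(K)=\sup_{s,s'}\|K(s,\cdot)-K(s',\cdot)\|$. Recall that $\tau$ is submultiplicative and that $\|\mu K-\mu'K\|\le\tau(K)\|\mu-\mu'\|$. A task is **$k$-stable** if
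$$\tau(P_{\pi^*}^k)\le 1/2 .$$
Nothing is assumed about the mixing of other policies.

A learner with *budget $n$* interacts for $n$ steps. At each step it sees the state and the expert's action, chooses an action, and sees the cost and the next state. It may restart from the initial distribution between steps. It may be randomized, adaptive and computationally unbounded. The policy it returns has no access to the expert or to costs.

### 2.1 THE WIDTH OF A POLICY CLASS

An *$r$-star of size $N$* consists of policies $h_0,h_1,\dots,h_N\in\Pi$ and disjoint sets $X_1,\dots,X_N$ of $r$ states each, called petals. For each $i\ge1$, the policy $h_i$ must differ from $h_0$ everywhere on $X_i$ and agree with $h_0$ on the other petals.

The **width** $w$ of $\Pi$ is the supremum of those $r$ for which $\Pi$ has $r$-stars of every size. It is 0 if there is no such $r\ge1$, that is, if the star number is finite.

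Thresholds have width 0. Indicators of sets of at most $r$ states, in an infinite state space, have width $r$. Intervals in $\mathbb Z$ and halfplanes in $\mathbb Q^2$ have infinite width: take as petals groups of consecutive points on a line or a parabola.

**Theorem 2.1.** *Let $d<\infty$ and $j=\min\{k,w\}$. For all $n$ and $T$ above a constant depending on $k$, the minimax expected regret over $k$-stable tasks, among learners with budget $n$ that return a stationary policy, is*
$$\tilde\Theta\Big(\min\Big\{\frac{T^2}{n},\ \frac{T}{n^{1/(j+1)}}\Big\}\Big).$$
*The minimax average regret is $\tilde\Theta(n^{-1/(j+1)})$. For non-stationary policies, both statements hold with $j=\min\{1,w\}$. The notation hides constants depending on $\Pi$ and $k$, and a factor of at most $\log^2n$. (Proof in Supplementary Material)*

Thus regret grows quadratically until $T\approx n^{j/(j+1)}$, and linearly afterwards. Each of the exponents $1,\frac12,\dots,\frac1{k+1}$ is attained by some class.

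## 3 TRAPS THAT TRAINING DOES NOT REVEAL

Fix a finite set $X\subseteq S$ and a policy $h_0\in\Pi$, and let $\delta=1/(16n)$. Write $\nu_A$ for the uniform distribution on $A$, and let $\nu=\nu_X$. All tasks in this section start from $\nu$.

In the *null task*, the expert is $h_0$ and every transition draws from $\nu$. A *trap task* has a set $Y\subset X$, an entry distribution $\xi$ on $Y$, and an expert that differs from $h_0$ on $Y$ and agrees with it on $X\setminus Y$. From any state outside $Y$, both actions lead to
$$Q=(1-\delta)\,\nu_{X\setminus Y}+\delta\,\xi .$$
The next lemma holds for any transitions from $Y$.

**Lemma 3.1.** *Draw a trap task from a finite family, so that $|Y|=|X|/N$ and $\Pr(x\in Y)=1/N$ for each $x\in X$, where $N\ge16n$. Suppose that every policy the learner can return has $J_T\ge B$ with probability at least $3/4$ over the task. Then the learner's expected regret is at least $B/2$ on some task of the family. (Proof in Supplementary Material)*

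Now take a $j$-star of size $N=16n$. Let $X$ be the union of its petals. Choose $i$ uniformly, and let the expert be $h_i$ and the trap be $Y=X_i=\{y_1,\dots,y_j\}$. The trap is entered at $y_1$. At $y_l$, the expert's action leads to $y_{l+1}$, or to $Q$ if $l=j$. The other action leads back to $y_1$.

**Theorem 3.1.** *Suppose that $1\le j\le k$ and that $\Pi$ contains a $j$-star of size $16n$. Let $L=\lfloor\min\{T/2,\,n^{j/(j+1)}\}\rfloor$, and assume $L\ge32j$. Every learner with budget $n$ that returns a stationary policy has*
$$\mathbb E R_T\ \ge\ \frac{LT}{1024\,(j+1)\,n}$$
*on some $k$-stable task. For $j=1$, this also holds for non-stationary policies. (Proof in Supplementary Material)*

Intuitively, a policy that departs from $h_0$ with probability $\eta$ pays $\eta$ per step outside the trap. It enters the trap at rate about $1/n$ and stays for about $\eta^{-j}$ steps. The sum $\eta+\eta^{-j}/n$ is at least $n^{-1/(j+1)}$. Counting the perturbations needed for an escape is familiar from stochastic stability in games (Kandori 1993, Young 1993).

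The construction uses only $16n+1$ policies, so a no-regret learner does not avoid it. The proof is also unchanged if the learner can reset the system to any state of $X$, as cost-to-go methods such as SEARN require (Daumé 2009).

Two common restrictions make the situation worse.

**Proposition 3.1.** *Suppose that $\Pi$ contains a 1-star of size $16n$, and consider a learner with budget $n$ that returns a stationary policy. If this policy is always deterministic, or if the learner executes only the expert's actions during training, then its average regret is at least $1/100$ on some 1-stable task. (Proof in Supplementary Material)*

## 4 PERSISTENT NOISE ALGORITHM

The lower bound suggests keeping some noise in the deployed policy. That noise leads to states the expert would not visit, so we add it during training as well. Collecting data from a noisy expert is the idea of DART (Laskey 2017). Block (2023) also retains noise at execution time, in a continuous setting. What we need in addition is a bound on the cost of a trap.

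Let $\mathrm{sp}(\pi)$ be the supremum, over all horizons and pairs of starting states, of the difference in the expected total cost of $\pi$. This quantity controls the policy disadvantage of Ross and Bagnell, through the standard performance difference argument (Kakade 2002).

**Lemma 4.1.** *For stationary $\pi$ and $\pi'$,*
$$|J_T(\pi)-J_T(\pi')|\le(1+\mathrm{sp}(\pi))\sum_{t=1}^T\mathbb E_{s\sim d^t_{\pi'}}\|\pi_s-\pi'_s\| .$$
*If $\tau(P_\pi^r)\le1-\gamma$, then $\mathrm{sp}(\pi)\le r/\gamma$. In particular, $\mathrm{sp}(\pi^*)\le2k$ in a $k$-stable task. (Proof in Supplementary Material)*

**Lemma 4.2.** *In a $k$-stable task, let a stationary $\pi$ play the expert's action with probability at least $\eta\in(0,\frac12]$ in every state. Suppose that $j=k$, or that $j<k$ and this probability is at least $\frac12$ in all but at most $j$ states. Then $\mathrm{sp}(\pi)\le2k4^k\eta^{-j}$. (Proof in Supplementary Material)*

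To use this with $j<k$, we must bound the *number* of states where the learner is confidently wrong, including states that have probability zero during training. Finite width provides such a bound.

**Lemma 4.3.** *Suppose that $\Pi$ has no $(w+1)$-star of size $N$. For every $V\subseteq\Pi$ and $h\in V$, there is a set $U\subseteq S$ such that:*

1. *each $g\in V$ differs from $h$ in at most $w$ states outside $U$;*
2. *$\mu(U)\le N\sup_{g\in V}\mu(g\ne h)$ for every distribution $\mu$.*

*(Proof in Supplementary Material)*

For $w=0$, one can take $U$ to be the disagreement region used in selective classification (El-Yaniv 2010). Trading abstentions for a few mistakes has been studied in online learning (Sayedi 2010), where each mistake is corrected. Here the bound holds over the whole state space with no further feedback.

> Given $\eta\le 1/(2k)$, set $b=1+(k+1)\lceil8\ln n\rceil$ and $m=\lfloor n/b\rfloor$.
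>
> Let $\tilde\pi$ play the expert's action, flipped with probability $\eta$.
>
> Run $\tilde\pi$ for $m$ episodes of $b$ steps, and record $(s,\pi^*(s))$ at each step.
>
> Let $V$ be the set of policies in $\Pi$ consistent with the data. Pick $h\in V$.
>
> If $w\ge k$, set $U=\emptyset$. Otherwise take $U$ from Lemma 4.3.
>
> **Return** $\hat\pi$, which acts uniformly on $U$, and elsewhere plays $h$, flipped with probability $\eta$.

Algorithm 4.1: The Persistent Noise Algorithm.

Let $\epsilon=\sup_{g\in V}\sup_{t\ge1}d^t_{\tilde\pi}(g\ne\pi^*)$. Let $A=1$ if $w\ge k$. Otherwise let $A=2N+1$, with $N$ as in Lemma 4.3.

**Theorem 4.1.** *Let $d<\infty$, $n\ge b$ and $j=\min\{k,w\}$. In every $k$-stable task, and for all $T$,*
$$R_T(\hat\pi)\le(2k+1)\,\eta T+(1+2k4^k\eta^{-j})\,A\epsilon T,$$
*where $\eta^{-0}=1$ even if $\eta=0$. Moreover, $\mathbb E\epsilon\le\epsilon_n:=c\,kd\log^2n/n$ for a universal constant $c$. (Proof in Supplementary Material)*

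Choosing $\eta=\epsilon_n^{1/(j+1)}$ matches Theorem 3.1 at long horizons. The same policy serves for every $T$, although it is trained on episodes of length $O(k\log n)$.

**Computation.** With $U=\emptyset$, the regret bound holds with $j=k$ and $A=1$, and uses only the error of $h$. The algorithm is then a reduction to a single classification problem. We make no efficiency claim for computing $U$.

## 5 POLICIES WITH MEMORY

The exponent $1/(k+1)$ arises because independent perturbations rarely occur $k$ times in a row. A single bit of memory can group them into bursts, as in temporally extended exploration (Dabney 2021).

Let $z_1=0$. Set $z_{t+1}=1$ with probability $\eta$ if $z_t=0$, and with probability $\frac12$ if $z_t=1$. Run Algorithm 4.1 with $U=\emptyset$, and replace the flips in both $\tilde\pi$ and $\hat\pi$ by a uniformly random action whenever $z_t=1$.

**Theorem 5.1.** *Let $d<\infty$, $n\ge b$ and $0<\eta\le1/(2k)$. In every $k$-stable task, and for all $T$, this variant satisfies*
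$$\mathbb ER_T(\hat\pi)\le(2k+1)\,\eta T+\big(1+2(k+1)4^k/\eta\big)\,\epsilon_nT .$$
*Its average regret is thus $\tilde O(n^{-1/2})$ for a suitable $\eta$, with constants depending only on $k$ and $d$. (Proof in Supplementary Material)*

With a little more memory, a policy could detect the traps of Section 3 by noticing repeated states. We now construct traps that defeat every such test.

A *controller with $M$ memory states* draws its action and next memory state $(a_t,z_{t+1})$ from a kernel $K_t(\cdot\mid s_t,z_t)$. The kernel may depend on $t$, so a clock is free. For a prime $q$, let $S=\mathbb F_q^2$. Let $\Pi_q$ consist of the zero function and the indicators of the $q^2$ non-vertical lines. This class has VC dimension 2.

**Theorem 5.2.** *Let $q\ge2^{24}n^2M^4$, $T\ge2$ and $L=\lfloor\min\{T/2,\sqrt n\}\rfloor$. Every learner for $\Pi_q$ with budget $n$ that returns a controller with $M$ memory states has $\mathbb ER_T\ge LT/(2048\,n)$ on some 1-stable task. (Proof in Supplementary Material)*

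On this class, then, $\frac18\log_2|\Pi_q|-\frac12\log_2n-7$ bits give the same rate as one bit, up to logarithms. Intuitively, the trap is a line, and to a small memory random points of a line look like random points of the plane. The proof uses pairwise independent sampling (Chor 1989).

A memory large enough to store a few policies does break this barrier. The controller can then try the remaining candidates during deployment, using their disagreement as a warning, in the spirit of Brantley (2020).

**Proposition 5.1.** *For finite $\Pi$ and $n\ge b$, there is a learner with budget $n$ that returns a controller with $O(\log(n|\Pi|))$ bits of memory and has average regret $O(k^2\log n\log(n|\Pi|)/n)$ in every $k$-stable task. (Proof in Supplementary Material)*

For example, take $q$ of order $n^3$. There are constants $c_1,c_2>0$ such that the optimal average regret on $\Pi_q$ is $\tilde\Theta(n^{-1/2})$ with any number of bits from 1 to $c_1\log|\Pi_q|$, and is $\tilde O(1/n)$ with $c_2\log|\Pi_q|$ bits.

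## 6 CONCLUSION

For a stable expert in a class of finite VC dimension, a finite amount of training yields a stationary policy that works at every horizon. Unless the class has width zero, however, this policy must be randomized, must be trained with interaction, and cannot attain the supervised rate. The optimal exponent is determined by the width and the mixing time.

Our budget counts steps in the environment. The lower bounds do not address a learner that has unlimited simulation and pays only for labels. Extending the classification to more actions, or to experts outside the class, remains open.

## SUPPLEMENTARY MATERIAL

### A PROOFS FOR SECTION 3

**Proof of Lemma 3.1.** Run the learner on the null task, independently of the trap. The probability that one of its $n$ labeled states lies in $Y$ is at most $n/N$.

At a state of $X\setminus Y$, the two tasks give the same label and costs, and their next-state laws differ by $\|Q-\nu\|\le\delta+1/N$. We can therefore couple a run on the trap task to the null run, so that their outputs differ with probability at most $n(\delta+2/N)\le3/16$.

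The output of the null run is independent of the trap, so it has $J_T\ge B$ with probability at least $3/4$. The actual output then has $J_T\ge B$ with probability at least $9/16$. Finally, $R_T=J_T\ge0$ under the imitation loss. ∎

**Proof of Theorem 3.1.** From any state, the expert draws from $Q$ within $j$ steps. Hence $P_{\pi^*}^j(s,\cdot)\ge(1-\delta)^j\nu_{X\setminus Y}$ for all $s$. Since $n\ge L\ge j$, we have $(1-\delta)^j\ge\frac12$, and the task is $k$-stable.

Fix a policy $\pi$. Let $p_t(x)$ be its probability of playing $1-h_0(x)$ in state $x$ at time $t$, and let $\bar p_t$ be the average of $p_t$ over $X$. For a given trap, write
$$J=J_T(\pi),\qquad o_t=\Pr(s_t\in Y),\qquad Z=\sum_{t\le T}o_t .$$
Given $s_t\notin Y$, the state is uniform on $X\setminus Y$, so a mistake has probability at least $\bar p_t-1/N=\bar p_t-\delta$. Thus $J\ge\sum_t(1-o_t)(\bar p_t-\delta)$, which gives
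$$J+Z\ge\sum_{t\le T}\bar p_t-\delta T.\tag{1}$$

Split the time spent in $Y$ into *attempts*, each ending with a mistake or with the expert's action at $y_j$. An attempt lasts at most $j$ steps. It begins at time 1, after a draw from the component $\delta\xi$ of $Q$, or after a mistake. The expected number of attempts is therefore at most $\delta T+J$, so
$$Z\le j(J+\delta T).\tag{2}$$

We claim that for at least $3/4$ of the traps,
$$J+Z\ge\delta LT/16.\tag{3}$$
Let $\theta=L^{-1/j}/32$. Since $L^{1+1/j}\le n$, we have $\theta\ge\delta L/2$. If $\sum_t\bar p_t\ge\theta T$, then (1) gives (3) for every trap.

Otherwise, by Markov's inequality, for at least $3/4$ of the traps the average of $p_t(y)$ over $t\le T$ and $y\in Y$ is at most $4\theta$. Fix such a trap. Call a time $t\le T-L$ *bad* if $\pi$, started from $y_1$ at time $t+1$, stays in $Y$ through time $t+L$ with probability at least $\frac12$. At least $T/4$ times are bad:

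- If $\pi$ is stationary, an attempt from $y_1$ succeeds with probability $\prod_lp(y_l)\le(4\theta)^j\le1/(8L)$, by the AM-GM inequality. A union bound over the first $L$ attempts shows that every $t\le T-L$ is bad.
- If $j=1$, then $\sum_tp_t(y_1)\le T/(8L)$. The sums $\sum_{l=1}^Lp_{t+l}(y_1)$, for $t\le T-L$, add up to at most $T/8$. At most $T/4$ of them exceed $\frac12$. The remaining times are bad, and there are at least $T-L-T/4\ge T/4$ of them.

The policy enters $Y$ from outside at time $t+1$ with probability $\delta(1-o_t)$, and different stays in $Y$ are disjoint. Hence
$$Z\ge\sum_{t\text{ bad}}\delta(1-o_t)\frac L2\ge\frac{\delta L}2\Big(\frac T4-Z\Big).$$
As $\delta L/2\le1$, this proves (3).

By (2) and (3), $(j+1)J\ge\delta T(L/16-j)\ge\delta LT/32$. Lemma 3.1 completes the proof. ∎

**Proof of Proposition 3.1.** Use the construction with $j=1$. For a learner that executes only the expert's actions, modify each trap task so that a mistake outside $Y$ also leads to $y_1$. This changes neither the expert's kernel nor what that learner observes. Inequalities (1) and (2) still hold.

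Under a stationary policy, $I(s_t\in Y)$ is a two-state Markov chain. Its entry probability is some $e\ge\delta$, and its exit probability is some $f\le p(y_1)$. Let $\rho=\lim J/T$ and $\zeta=\lim Z/T=e/(e+f)$.

If $\bar p\ge\frac14$, then (1) gives $\rho+\zeta\ge\frac14-\delta\ge\frac19$. Otherwise, at least $3/4$ of the traps have $p(y_1)\le4\bar p<1$. For these traps:

- If the policy is deterministic, then $f=0$ and $\zeta=1$.
- In the modified task, $e\ge\max\{\delta,\bar p-\delta\}\ge\bar p/2$. So $f\le8e$ and $\zeta\ge\frac19$.

In all cases $\rho+\zeta\ge\frac19$. By (2), $\zeta\le\rho+\delta$, so $\rho\ge\frac12(\frac19-\frac1{16})>\frac1{50}$. Apply the proof of Lemma 3.1 with $\rho$ in place of $J_T$, and use bounded convergence. ∎

### B PROOFS FOR SECTION 4

**Proof of Lemma 4.1.** Consider the policies that follow $\pi'$ for $t$ steps and $\pi$ afterwards, for $t=0,\dots,T$. The policies with indices $t-1$ and $t$ differ only at step $t$, where the state has law $d^t_{\pi'}$. At that step, the costs-to-go of the two actions differ by at most $1+\mathrm{sp}(\pi)$. Summing over $t$ gives the first claim. For the second, $\mathrm{sp}(\pi)\le\sum_{t\ge0}\tau(P_\pi^t)\le r/\gamma$. ∎

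With $\pi=\pi^*$, the same argument applies when $\pi'$ has memory. It bounds the regret by $2k+1$ times the expected number of mistakes.

**Proof of Lemma 4.2.** An expert path may visit an exceptional state many times, so we first erase its loops.

Take a path of $k$ steps from $s$ to $s'$. Let $x_0=s$, and let $x_{i+1}$ be the state that follows the last visit to $x_i$. This produces distinct states $x_0,\dots,x_t=s'$. The original path consists of the $t$ steps $x_i\to x_{i+1}$ and one closed walk, possibly empty, at each $x_i$.

The lengths of these $t+1$ closed walks sum to $k-t$, which leaves $\binom kt$ choices of lengths. The closed walks of a given length at a given state have total probability at most 1. Hence
$$P_{\pi^*}^k(s,s')\le\sum_{t=0}^k\binom ktW_t(s,s'),$$
where $W_t(s,s')$ is the expert's probability of following a self-avoiding path of $t$ steps from $s$ to $s'$.

A self-avoiding path uses each exceptional state at most once, so $P_\pi^t\ge2^{-k}\eta^jW_t$ entrywise. Let $K=(I+P_\pi)/2$ and $\beta=4^{-k}\eta^j$. Then
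$$K^k=2^{-k}\sum_{t=0}^k\binom ktP_\pi^t\ \ge\ \beta P_{\pi^*}^k ,$$
and therefore $\tau(K^k)\le1-\beta/2$.

Let $\mu$ and $\mu'$ be the $T$-step state frequencies of $\pi$ from two starting states. Telescoping gives $\|\mu-\mu P_\pi\|\le1/T$. Thus $\|\mu-\mu K^k\|\le k/(2T)$, and likewise for $\mu'$. It follows that
$$\|\mu-\mu'\|\le k/T+(1-\beta/2)\|\mu-\mu'\|.$$
The two total costs differ by at most $T\|\mu-\mu'\|\le2k/\beta$. ∎

**Proof of Lemma 4.3.** For a finite $F\subseteq S$, choose $g_1,\dots,g_N\in V$, with repetitions allowed, to maximize the size of
$$U_F=F\cap\bigcup_{i}\{g_i\ne h\}.$$
This set satisfies property 2 by a union bound.

Suppose that some $g\in V$ differs from $h$ in $w+1$ states of $F\setminus U_F$. Replacing $g_i$ by $g$ gains these states. It loses only states where $g_i$ alone, among $g_1,\dots,g_N$, differs from $h$. By maximality, each $g_i$ has at least $w+1$ such states. These give a $(w+1)$-star of size $N$ centered at $h$, which is a contradiction. So property 1 holds within $F$.

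Take finite sets increasing to $S$. By a diagonal argument, the indicators of $U_F$ converge pointwise along a subsequence to the indicator of some set $U$. Property 2 passes to the limit by dominated convergence. Any $w+1$ states outside $U$ eventually lie in $F\setminus U_F$, which gives property 1. ∎

We use the following standard bound. Suppose that $V$ is the set of policies in $\Pi$ that agree with $\pi^*$ on $m$ i.i.d. trajectories of length $b$. Then
$$\mathbb E\sup_{g\in V}\Pr(g\ne\pi^*\text{ somewhere on a fresh trajectory})=O\big(d\log(2mb)/m\big).\tag{4}$$
Indeed, by Sauer's lemma these events induce at most $(2mb+1)^d$ patterns on $2m$ trajectories. The double-sampling bound (Blumer 1989) then shows that, for $x\ge8/m$, the supremum exceeds $x$ with probability at most $2(2mb+1)^d2^{-xm/2}$. Integrating gives (4). Joshi (2025) uses the same counting for autoregressive traces.

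**Proof of Theorem 4.1.** Since $(1-\eta)^k\ge\frac12$, we have $P_{\tilde\pi}^k\ge\frac12P_{\pi^*}^k$. So $\tau(P_{\tilde\pi}^{k+1})\le\frac78$, and $\tau(P_{\tilde\pi}^{b-1})\le1/n$. Thus $\|d^t_{\tilde\pi}-d^b_{\tilde\pi}\|\le1/n$ for all $t\ge b$. Together with (4), this gives $\mathbb E\epsilon\le\epsilon_n$.

Lemma 4.1, applied to $\pi^*$ and $\tilde\pi$, gives $R_T(\tilde\pi)\le(2k+1)\eta T$.

The policies $\hat\pi$ and $\tilde\pi$ coincide outside $U\cup\{h\ne\pi^*\}$. For $g\in V$ we have $d^t_{\tilde\pi}(g\ne h)\le2\epsilon$. By Lemma 4.3, this union therefore has $d^t_{\tilde\pi}$-probability at most $A\epsilon$.

The policy $\hat\pi$ plays the expert's action with probability at least $\eta$ everywhere. If $w<k$, then since $\pi^*\in V$, it does so with probability at least $\frac12$ in all but at most $w$ states. Lemma 4.2 gives $\mathrm{sp}(\hat\pi)\le2k4^k\eta^{-j}$; when $j=0$, apply that lemma with $\frac12$ in place of $\eta$. Lemma 4.1, applied to $\hat\pi$ and $\tilde\pi$, now gives the second term of the bound. ∎

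### C PROOFS FOR SECTION 5

**Proof of Theorem 5.1.** Treat the bit as part of the state, so that all three policies are stationary on $S\times\{0,1\}$. By induction, $\Pr(z_t=1)\le2\eta$. Lemma 4.1 therefore gives $R_T(\tilde\pi)\le(2k+1)\eta T$.

Start $\tilde\pi$ from any pair $(s,z)$. With probability at least $\frac12(1-\eta)^k\ge\frac14$, the next $k+1$ bits are all 0. So its law after $k+1$ steps dominates $\frac14$ times a law of the form $\lambda P^k_{\pi^*}$, paired with bit 0. Any two laws of the form $\lambda P_{\pi^*}^k$ overlap by at least $\frac12$. Hence $\tau(P_{\tilde\pi}^{k+1})\le\frac78$, and $\mathbb E\epsilon\le\epsilon_n$ as before.

Now start $\hat\pi$ from any pair. With probability at least $\eta2^{-k}$, the next $k+1$ bits are all 1. The uniform actions at the first $k$ of these steps match the expert's with probability $2^{-k}$, whatever the states. So the law after $k+1$ steps dominates $\eta4^{-k}$ times a law of the form $\lambda P_{\pi^*}^k$, paired with bit 1.

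Hence $\tau(P_{\hat\pi}^{k+1})\le1-\eta4^{-k}/2$, and $\mathrm{sp}(\hat\pi)\le2(k+1)4^k/\eta$. The policies $\hat\pi$ and $\tilde\pi$ differ only where $h\ne\pi^*$, so Lemma 4.1 gives the bound. For the rate, take $\eta=\sqrt{\epsilon_n}$ once $n$ is large enough. ∎

**Proof of Theorem 5.2.** Let $X=\mathbb F_q^2$ and $h_0=0$. Let $Y$ be a uniformly random non-vertical line, and let $\xi=\nu_Y$. On $Y$, action 1 leads to $Q$ and action 0 leads to $\nu_Y$. Every row of the expert's kernel is $Q$, so the task is 1-stable. Lemma 3.1 applies with $N=q$.

*Most lines look like the plane.* Fix a controller. Write $K_t(\cdot\mid\mu,z)$ for its kernel averaged over $s\sim\mu$, and let
$$\gamma_t=\max_z\|K_t(\cdot\mid\nu_Y,z)-K_t(\cdot\mid\nu,z)\|.$$
The $q$ points of $Y$ are uniform in their columns and pairwise independent. For any $f:X\to[0,1]$, the average of $f$ over $Y$ thus has mean $\mathbb E_\nu f$ and variance at most $1/(4q)$. Summing over the $M$ values of $z$ and the $2M$ outputs gives $\mathbb E\gamma_t\le M^2/(2\sqrt q)$. By Markov's inequality, at least $3/4$ of the lines satisfy
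$$\Gamma:=\sum_{t\le T}(\gamma_t+1/q)\le3TM^2/\sqrt q .$$
Fix such a line.

*An ideal process.* Let $\sigma_t=I(s_t\in Y)$. The cost at time $t$ is $I(a_t\ne\sigma_t)$. We have $\sigma_{t+1}=1$ exactly when $(\sigma_t,a_t)=(1,0)$ or an independent coin of bias $\delta$ comes up. Given $\sigma_t$ and the past, the state $s_t$ is uniform on $Y$ or on $X\setminus Y$.

Take $W=\lfloor T/(2L)\rfloor\ge T/(4L)$ disjoint windows of $2L$ steps. Consider a window that starts at time $t$, and condition on the past, including $z_t$, and on $\sigma_t=0$.

In the ideal process, $\sigma$ and the costs follow the same rules, but the controller receives independent states from $\nu$. Since $\|\nu_{X\setminus Y}-\nu\|=1/q$, the real and ideal processes $(\sigma,a,z)$ can be coupled so that they first differ at step $t'$ with probability at most $\gamma_{t'}+1/q$.

*The cost of a window.* In the ideal process, the actions are independent of the coins, so we may fix them.

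- If some action is 1, it is a mistake with probability at least $1-2L\delta\ge\frac12$.
- If all actions are 0, one of the first $L$ coins comes up with probability at least $\delta L/2$, and at least $L$ mistakes follow.

Since $\delta L^2\le1$, the expected cost is at least $\delta L^2/2$ in both cases.

In the real process, $\Pr(\sigma_t=1)$ is at most $\delta$ plus the probability of a mistake at time $t-1$. Writing $J=J_T$, the expected number of windows that start with $\sigma_t=0$ is thus at least $(1-\delta)W-J$. A failed coupling changes the cost of a window by at most $2L$. Therefore
$$J\ge\frac{\delta L^2}2\big((1-\delta)W-J\big)-2L\Gamma .$$
This gives
$$2J\ge\frac{\delta LT}{16}-\frac{6LTM^2}{\sqrt q}\ge\frac{\delta LT}{32}.$$
So $J\ge LT/(1024n)$, and Lemma 3.1 completes the proof. ∎

**Proof of Proposition 5.1.** Collect data as in Algorithm 4.1 with $\eta=0$. Let $\alpha=\ln(n|\Pi|)/m\ge1/n$. We may assume $\alpha\le1$.

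With probability at least $1-1/n$, every $g\in V$ has $d^b_{\pi^*}(g\ne\pi^*)\le\alpha$. The complementary event adds at most $1/n$ to the average regret, so assume that this holds. Then, after $b$ expert steps from any state, $g\ne\pi^*$ has probability at most $2\alpha$.

Let $r=\lceil\alpha^{-1}\ln(b|\Pi|^2/\alpha)\rceil$. The controller stores some $h\in V$ and works in blocks of $b(r+1)$ steps. In each block it draws $g$ uniformly from $V$, follows $h$, and counts the steps with $g\ne h$ among the last $br$. If the count exceeds $6\alpha br$, it raises an *alarm* at the end of the block and redraws $h$ uniformly from $V$. Two policies and two counters take $O(\log(n|\Pi|))$ bits.

Suppose that $h=\pi^*$. Split the counted steps into $b$ progressions of $r$ terms with spacing $b$. Each term is a disagreement with conditional probability at most $2\alpha$, given the earlier terms of its progression. So the count $D$ of one progression satisfies $\mathbb Ee^D\le e^{4\alpha r}$. An alarm thus has probability at most $be^{-2\alpha r}\le\alpha/|\Pi|^2$.

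Let $a$ be the expected number of alarms in $W$ blocks. Each alarm installs $\pi^*$ with probability $1/|V|$. Each such installation, except possibly the last, ends with an alarm raised while $h=\pi^*$. Hence $a/|V|\le1+\alpha W/|\Pi|^2$.

The draw of $g$ is independent of the block's trajectory, and it equals $\pi^*$ with probability $1/|V|$. So the expected number of blocks with more than $6\alpha br$ mistakes in their counted steps is at most $|V|a\le|\Pi|^2+\alpha W$.

The long-run mistake rate is therefore at most $6\alpha+\alpha+1/(r+1)\le8\alpha$. The remark after the proof of Lemma 4.1 bounds the average regret by $8(2k+1)\alpha$. ∎

### D PROOF OF THEOREM 2.1

*Lower bounds.* For $j\ge1$, the class has $j$-stars of every size, since petals can be shrunk. Theorem 3.1 then gives the bound for stationary policies, and its case $j=1$ gives the bound for non-stationary policies.

For $j=0$, use $|\Pi|\ge3$ to find two policies that agree at a state $x$ and differ at a state $y$. Choose the expert uniformly between them. Let the states be i.i.d., equal to $y$ with probability $1/(4n)$ and to $x$ otherwise. The learner sees at most $2n$ draws, so it misses $y$ with probability at least $\frac12$. In that case its output is independent of the expert. Its expected regret is therefore at least $T/(16n)$.

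All these families of tasks are finite and do not depend on $T$. For a fixed learner, some task thus satisfies the bound for infinitely many $T$. This gives the lower bounds on average regret.

*Upper bounds.* We may assume that $n$ exceeds a constant depending on $\Pi$ and $k$, since otherwise $R_T\le T$ suffices.

For $T\le n$, run the expert for $\lfloor n/T\rfloor$ episodes of length $T$ and return any consistent policy. By (4), its expected regret is $O(dT^2\log n/n)$. For $T>n$ this bound is trivial.

Theorem 4.1, with $\eta=\epsilon_n^{1/(j+1)}$, gives a stationary policy with expected regret $O(T\epsilon_n^{1/(j+1)})$ for all $T$ at once. This also covers non-stationary policies when $w=0$.

For $w\ge1$, use Theorem 5.1. Its bits do not depend on the states, so the learner can draw them in advance. This yields a non-stationary policy with expected regret $O(T\sqrt{\epsilon_n})$ for all $T$.

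For a given $T$, the learner uses whichever of the applicable algorithms has the smaller bound. ∎
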